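\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fi}{\mathcal F}
\newcommand{\bl}{{\bm\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Learned Scattering Networks Separate All Rapidly Mixing Textures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks whose spatial filters are fixed wavelets can match residual networks by learning only $1\times1$ operators along channels. We determine what they can separate, and how fast their Fisher ratio can grow with depth, when the classes are stationary and rapidly mixing. The main theorem proves that learned orthogonal projections separate the means of \emph{any} two such distributions, without biases, for every compactly supported wavelet tight frame that satisfies a standard low-pass condition. If the distributions first differ in their moments of order $k$, then $O(k)$ channels suffice. The Fisher ratio at depth $j$ then grows like $4^j$. In the presence of white noise, no choice of projections gives a faster rate. One soft-thresholding raises it to $\exp(c\,4^j)$ for textures of finite range, which is optimal up to the constant $c$. In contrast, a scattering tree without learning has a zero Fisher ratio at all depths on some pairs of textures, even if it is not pruned.
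\end{abstract}

\section{Introduction}

The Fisher ratio of a trained deep network increases across layers, often at a nearly geometric rate \citep{hesu}, and classes may collapse to their means in the last layer \citep{papyan}. \citet{zarka} attribute this to two mechanisms: rectified tight frames separate class means, and soft-thresholdings concentrate each class. They compare three networks built on the same fixed wavelets. The scattering tree $S_T$ learns nothing, the projected scattering $S_P$ learns $1\times1$ orthogonal projections, and the concentrated scattering $S_C$ adds $1\times1$ thresholdings. On ImageNet, the Fisher ratios are respectively $2$, $18$ and $51$. Their paper ends by asking which problems these architectures can handle, what the learned projectors do, and whether the evolution of Fisher ratios can be bounded from below.

This paper addresses the three questions for stationary textures, with no parametric model of the classes. The first one is a moment problem. The Fisher ratio is positive exactly when the class means differ, so we must know whether the expected outputs of these networks determine the law of their input.

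Expected scattering coefficients were introduced as generalized moments by \citet{mallat12}, and they discriminate some textures having the same power spectrum \citep{bruna}. Phase retrieval results \citep{waldspurger} and capacity bounds \citep{haberle} concern individual signals or finite samples rather than laws. Laws are determined by the histograms of \emph{all} linear filter responses \citep{zhu}, but this requires arbitrary spatial filters and arbitrary non-linearities. Learning along scattering channels was proposed by \citet{cotter}, and \citet{guth} explain qualitatively why it helps to separate stationary classes. Geometric laws across layers have been derived for linear networks \citep{wang,gawade}. To our knowledge, no completeness theorem was known for a scattering architecture on a non-parametric family of textures.

The difficulty is that $S_P$ cannot be programmed like an ordinary convolutional network. Each layer must subsample, each rectifier comes after a fixed band-pass filter, and learned operators see a single position. With overlapping wavelets, the channels at one position need not determine even one pixel of the input.

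Section~\ref{sec:setting} defines the networks and proves that scattering trees are not complete. Section~\ref{sec:learned} proves that projected scatterings are complete, and gives the optimal growth rate of Fisher ratios with and without thresholding. Table~\ref{tab} summarizes the results. The contributions are:
\begin{itemize}
\item A completeness theorem. Learned $1\times1$ projections separate any two distinct rapidly mixing textures, with a number of channels that depends only on the filter size and on the order of the first moments that differ. It rests on a property of wavelet tight frames: deep in the cascade, mixing channels reproduces any spatial filter, repeated at distant positions.
\item Lower and upper bounds of matching order on Fisher ratios across layers. They show that $S_T$, $S_P$ and $S_C$ belong to three different regimes, and that separation alone cannot replace concentration.
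\end{itemize}

\begin{table}[t]
\caption{Best Fisher ratio at a large depth $j$, for two distinct noisy textures of finite range.}
\label{tab}
\medskip
\centering
\begin{tabular}{lccc}
\toprule
 & Tree $S_T$ & Projected $S_P$ & Concentrated $S_C$\\
\midrule
Fisher ratio & $0$ & $\Theta(4^j)$ & $\exp(\Theta(4^j))$\\
Holds for & some pairs & all pairs & all pairs\\
Theorem & \ref{th:tree} & \ref{th:main}, \ref{th:ceiling} & \ref{th:conc}\\
\bottomrule
\end{tabular}
\end{table}

\section{Texture Classification with Wavelet Frames}
\label{sec:setting}

\subsection{Textures and Scattering Networks}

\paragraph{Textures}
Images are indexed by $\Z^2$ with the sup distance, and $\tau_n$ is the translation by $n$. For a random field, let $\alpha_r(D)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E,E'$ which depend on two sets of at most $r$ positions, at distance at least $D$. A \emph{texture} is a stationary field with sub-Gaussian values which is rapidly mixing: for each $r$, $\alpha_r(D)$ decays faster than any power of $D$. It has \emph{range} $R$ if its restrictions to sets at distance larger than $R$ are independent.

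Examples include Gaussian fields with a smooth positive spectrum and Ising models at high temperature. A local Lipschitz function of a texture is a texture, also after subsampling. Input textures have one channel, and hidden layers have several.

A texture is \emph{noisy} if
\begin{equation}
\label{noisy}
x=\mu+\sigma b,
\end{equation}
where $\mu$ is a texture, $\sigma>0$, and $b$ is an independent standard Gaussian white noise. This is a stationary version of the Gaussian mixture model of \citet{zarka}. Two noisy textures can always be written with the same $\sigma$, by moving some noise into $\mu$.

\paragraph{Wavelet frame}
Let $g_0,\dots,g_L$ be non-zero real filters supported in a common square of side $s$. A complex wavelet counts as two real filters. We write $A_\ell x(n)=x\star g_\ell(2n)$ and assume that
\begin{equation}
\label{tight}
\sum_{\ell=0}^L A_\ell^TA_\ell=\Id,\qquad \hat g_0(0)=2,\qquad \hat g_\ell(0)=0~\text{ for }\ell\ge1 .
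\end{equation}
The value $|\hat g_0(0)|=2$ is forced by the two other conditions. We also use the classical low-pass condition of \citet{mallat89}:
\begin{equation}
\label{lowpass}
\hat g_0(\omega)\neq0\quad\text{for all }\omega\in[-\pi/2,\pi/2]^2 .
\end{equation}
It holds for Haar and Daubechies bases and for spline tight frames. With $\rho_r(u)=\max(u,0)$, the rectified frame is applied to each channel:
\[
\rho_rF_w\,x=\big(A_0x,\ \rho_r(A_\ell x),\ \rho_r(-A_\ell x)\big)_{1\le\ell\le L}.
\]

\paragraph{Scattering networks}
The \emph{tree} $S_T$ iterates $\rho_rF_w$. It may delete branches and average the phases of each complex wavelet. The \emph{projected scattering} $S_P$ has layers $z_0=x$ and
\begin{equation}
\label{SP}
z_j=P_j\,B_j\,\rho_rF_w\,z_{j-1},\qquad P_jP_j^T=\Id .
\end{equation}
The learned matrix $P_j$ acts along channels, identically at all positions. The batch normalization $B_j$ gives each channel a zero mean and a unit variance under the mixture of the classes. Constant channels are not rescaled. The \emph{concentrated scattering} $S_C$ applies $F_j^T\rho_tF_j$ after each $P_j$, where $F_j$ is a $1\times1$ normalized tight frame and $\rho_t(u)=\mathrm{sign}(u)\max(|u|-\lambda_j,0)$.

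These are the operators displayed in \citet{zarka}. In $S_C$ we leave the thresholds $\lambda_j\ge0$ free and allow one spare channel equal to zero. We do not model the additional normalization of channel vectors used in their experiments.

\paragraph{Fisher ratio}
We consider two equiprobable classes $x_1$ and $x_2$. As in the ImageNet measurements of \citet{zarka}, the Fisher ratio of a layer is computed across channels at one position:
\begin{equation}
\label{fisher}
\Fi_j=\Tr(\Sigma_W^{-1}\Sigma_B)=\sup_\phi\frac{\big(\E\phi(x_1)-\E\phi(x_2)\big)^2}{2\big(\Var\phi(x_1)+\Var\phi(x_2)\big)} ,
\end{equation}
where $\Sigma_W$ and $\Sigma_B$ are the within-class and between-class covariances of $z_j(0)$, and $\phi$ ranges over linear functions of $z_j(0)$. The supremum, with $0/0=0$, is the definition when $\Sigma_W$ is singular.

\subsection{Scattering Trees without Channel Interactions}

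Split the filters into groups: the low-pass filter alone, and the real and imaginary parts of each complex wavelet together. Every channel of $S_T$, at any depth, is a function of the coefficients $(A_\ell x)_{\ell\in G}$ of a single group $G$. The next theorem shows that this is an obstruction by itself.

\begin{theorem}
\label{th:tree}
Partition the filters into groups of at most three. For every noisy texture $x_1=\mu+\sigma b$, there is a noisy texture $x_2$ with a different law such that, for each group $G$, the fields $(A_\ell x_1)_{\ell\in G}$ and $(A_\ell x_2)_{\ell\in G}$ have the same law. It has finite range if $\mu$ does. In particular, the scattering tree has $\Fi_j=0$ for all $j$, with or without pruning.
\end{theorem}

The proof is in Appendix~\ref{app:tree}. It adapts the parity textures of \citet{julesz}. The importance of dependencies across subbands is well known \citep{portilla,phase}. The theorem shows that no depth or scattering order compensates for ignoring them. Even Gaussian white noise is not determined by the means of the tree.

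\section{Separation and Concentration along Channels}
\label{sec:learned}

\subsection{Separation by Learned Projections}

Sub-Gaussian laws are determined by their moments. Two distinct textures thus have a lowest order $k$ at which their joint moments, or equivalently their joint cumulants, differ. The following theorem is our main result. It does not require the textures to be noisy.

\begin{theorem}
\label{th:main}
Suppose that the filters satisfy (\ref{tight}) and (\ref{lowpass}). Let $x_1$ and $x_2$ be any two textures with different laws, whose moments first differ at order $k$. There exist $c>0$, a depth $j_0$, and projectors $(P_j)_{j\ge1}$ with at most $Kk$ rows, such that the projected scattering (\ref{SP}) satisfies
\begin{equation}
\label{lower}
\Fi_j\ge c\,4^j\quad\text{for all }j\ge j_0 .
\end{equation}
The constant $K$ depends only on the filter size $s$.

Suppose in addition that both textures have range $R\ge2$, satisfy $\E\exp(x(0)^2)\le2$, and have a joint cumulant of order $k$ which differs by at least $\delta\in(0,1]$. Then one can take
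\begin{equation}
\label{effective}
j_0\le K_k\log(R/\delta)\quad\text{and}\quad c=(\delta/R)^{K_k},
\end{equation}
where $K_k$ depends only on $k$ and on the filters.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The factor $4^j$ results from low-pass averaging. The substance of the theorem is that $c>0$ for every pair of textures, with a width that does not depend on the spatial scale or on the size of their difference. For example, a fixed number of channels separates any two distinct Gaussian textures.

\paragraph{Spatial filtering by channel mixing}
Since $\rho_r(u)-\rho_r(-u)=u$, the projectors can undo rectifiers. This gives access to the wavelet packet coefficients $A_\bl x=A_{\ell_m}\cdots A_{\ell_1}x$, as the skip-connections of \citet{guth} do. Let $g$ be the unit vector proportional to $A_1^T\delta_0$, so that $\ip gy$ is a band-pass coefficient of $y$ at position $0$. Given a finitely supported \emph{template} $\zeta$, we weight each packet of $x$ by the corresponding coefficient of $\zeta$. The next rectifier then receives
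\begin{equation}
\label{Pi}
\Big\langle g,\sum_{|\bl|=m}\ip g{A_\bl\zeta}\,A_\bl x\Big\rangle=\ip{\Pi_m\zeta}{x},
\qquad\text{with}\quad \Pi_m=\sum_{|\bl|=m}A_\bl^T\,gg^TA_\bl .
\end{equation}
The filter $\Pi_m\zeta$ is not close to $\zeta$, because it uses the packets of one position only. The next theorem proves that it is close to a combination of distant translates of $\zeta$, one of which has a weight bounded from below. We write $Q_q=\{0,\dots,2^q-1\}^2$.

\begin{theorem}
\label{th:packets}
Under (\ref{tight}) and (\ref{lowpass}), there is a constant $K$ with the following property. For all $q\ge1$, $\epsilon\in(0,1)$ and $m\ge K(q+\log(1/\epsilon))$, there exist a finitely supported $a\colon\Z^2\to\R$ and $t_0\in\Z^2$ such that $(8s^2)^{-1}\le a(t_0)\le\|a\|\le1$ and
\begin{equation}
\label{copies}
\Big\|\Pi_m\,\tau_{2^qt_0}\zeta-\sum_t a(t)\,\tau_{2^qt}\zeta\Big\|\le\epsilon\,\|\zeta\|
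\end{equation}
for every $\zeta$ supported in $Q_q$.
\end{theorem}

The proof is in Appendix~\ref{app:packets}. It extends to pairs of frequencies the Markov chain that \citet{conze} and \citet{gundy} associate with a low-pass filter.

\paragraph{Rectification without bias}
Distant translates of a template give nearly independent responses. Adding many small translates therefore adds a nearly independent Gaussian variable to the input of the rectifier. This variable acts as a random bias. It smooths $|u|$ into a function whose even derivatives at $0$ are all non-zero, so the mean of the output is sensitive to every even cumulant. A similar use of a reference variable appears in the equimeasurability theorem of \citet{rudin}. An odd cumulant changes the covariance between a linear channel and a rectified one, and a second rectification detects this covariance.

The projectors are thus explicit: their rows are computed from the wavelet packet coefficients of a few templates. At most two rectifications are used non-linearly, and all the others are undone.

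\paragraph{Role of the hypotheses}
One rectification is not always sufficient. It gives the same means for a centered texture $x$ and for $-x$, because $\E\rho_r(T)=\E|T|/2$ when $\E T=0$.

Condition (\ref{lowpass}) cannot be removed. Haar filters stretched to the support $\{0,3\}^2$ satisfy (\ref{tight}), but $z_j(0)$ then depends only on pixels in $3\Z^2$. It cannot distinguish white noise from a Gaussian field of the same variance in which only neighbors are correlated.

Mixing cannot be replaced by ergodicity. Let $x$ be a random translate of the $2$-periodic image with values $3,-1,-1,-1$. Its first layer consists of constant images, with the same means for $x$ and $-x$. All later layers are affine functions of the first one, so $\Fi_j=0$.

\subsection{Fisher Ratios with and without Thresholding}

We now show that the rate in (\ref{lower}) is the best that separation can achieve. For noisy textures $x_c=\mu_c+\sigma b$, we write $M=\max_c\E\mu_c(0)^2$.

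\begin{theorem}
\label{th:ceiling}
For two noisy textures, every projected scattering, with any number of channels, satisfies
\[
\Fi_j\le s^2\,(2+M/\sigma^2)\,4^j .
\]
\end{theorem}

For distinct noisy textures, the network of Theorem~\ref{th:main} thus satisfies $\log\Fi_j=j\log4+O(1)$ for $j\ge j_0$. It is within a constant factor of the best projected scattering at all these depths at once.

The obstruction is homogeneity. Band-pass filters cancel the constants subtracted by batch normalization, so $S_P$ is positively homogeneous up to an additive constant. It cannot remove the fluctuations of the contrast of its input, and the theorem is a Cram\'er--Rao bound for this contrast. A threshold breaks homogeneity and changes the rate.

\begin{theorem}
\label{th:conc}
Under (\ref{tight}) and (\ref{lowpass}), let $x_1$ and $x_2$ be distinct textures. Add to the network of Theorem~\ref{th:main} a single soft-thresholding at depth $j$. There is a fixed orthonormal basis of $\R^2$ and a fixed threshold for which $4^{-rj}\Fi_j\to\infty$ for every $r$. If the textures have finite range, then for some $c>0$ and all large $j$,
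\[
\Fi_j\ge\exp(c\,4^j).
\]
If they are noisy, every concentrated scattering satisfies $\Fi_j\le\exp(s^2M\sigma^{-2}\,4^j)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:rates}. The concentration needs no sparsity hypothesis, unlike the denoising bound of \citet{zarka}. It uses the fact that the shrinkage $u-\rho_t(u)$ is constant above the threshold, and writes this constant in the spare channel. The theorem measures the collapse of each class around its mean. It does not assert a lower classification error than that of $S_P$.

\section{Conclusion}

For rapidly mixing textures, fixing the spatial filters to be wavelets and removing biases loses no power of separation, provided that channels are mixed. A tree that never mixes them can have a zero Fisher ratio. Learned projections always reach a geometric growth, which is optimal for them on noisy textures. One thresholding makes the growth doubly exponential when the range is finite.

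These results prove that good projectors exist and describe them. They do not prove that gradient descent finds them, and the constants are not sharp. Object classes are at best locally stationary, and extending the completeness theorem to such classes remains open.

\appendix

\section{Proof of Theorem \ref{th:tree}}
\label{app:tree}

\paragraph{Invisible patterns}
For each group $G$ and each $e\in\{0,1\}^2$, there is a finitely supported $v\ne0$ such that $A_\ell\tau_ev=0$ for all $\ell\in G$. Indeed, on a square of side $D$ there are $D^2$ unknowns and at most $3(D+s)^2/4$ equations. It follows that $A_\ell\tau_nv=0$ for all $\ell\in G$ and $n\in e+2\Z^2$.

Let $v_1,\dots,v_k$ be these patterns, one for each pair $(G,e)$. We translate them by even vectors so that the support of $v_i$ lies strictly to the left of that of $v_{i+1}$. We also rescale them so that $\sum_i|\hat v_i|^2\le\sigma^2/2$.

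\paragraph{The two textures}
For $c=1,2$, let
\[
y_c=\sum_{n\in\Z^2}\sum_{i=1}^k\varepsilon^c_{n,i}\,\tau_nv_i ,
\]
where the vectors $\varepsilon^c_n\in\R^k$ are independent. The vector $\varepsilon^1_n$ is standard Gaussian, and $\varepsilon^2_n$ is standard Gaussian conditioned on the product of its coordinates being positive. In both cases, any $k-1$ coordinates are independent standard Gaussians. For a given group $G$ and each $n$, at least one coordinate of $\varepsilon_n^c$ does not appear in $(A_\ell y_c)_{\ell\in G}$. The law of this field therefore does not depend on $c$.

Let $y$ be a centered Gaussian field with spectrum $\sigma^2/2-\sum_i|\hat v_i|^2$. It has finite range because this spectrum is a trigonometric polynomial. With independent terms, set
\[
x_c=\mu+y+y_c+2^{-1/2}\sigma b .
\]
For $c=1$, the last three terms form a Gaussian white noise of variance $\sigma^2$, so we recover the given law. Both fields are noisy textures, and their coefficients in each group have the same law.

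\paragraph{The laws differ}
The joint cumulants of order $k$ of $\varepsilon^1_n$ and $\varepsilon_n^2$ agree, except the one involving all coordinates, which differs by $(2/\pi)^{k/2}$. For a finitely supported $h$, the cumulants of order $k$ of $\ip h{x_2}$ and $\ip h{x_1}$ thus differ by
\[
k!\,(2/\pi)^{k/2}\sum_n\prod_{i=1}^k\ip h{\tau_nv_i}.
\]
Choose $u_i$ in the support of $v_i$, with $u_1$ maximal and $u_2$ minimal in lexicographic order. Since the supports are ordered from left to right, the coefficient of $\prod_ih(u_i)$ in the sum is $\sum_n\prod_iv_i(u_i-n)$. The first factor forces $n\ge0$ and the second forces $n\le0$ in lexicographic order. This coefficient is therefore $\prod_iv_i(u_i)\neq0$, and the cumulants differ for some $h$. \qed

\section{Proof of Theorem \ref{th:packets}}
\label{app:packets}

In this appendix, $K$ denotes constants that depend only on the filters. Frequencies belong to the torus $(\R/2\pi\Z)^2$, with its uniform probability measure and its distance $d$.

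\paragraph{Fourier expression}
Let $\gamma(\omega)=\frac12(\hat g_\ell(\omega))_\ell$. The tight frame identity says that the four vectors $\gamma(\omega+\pi e)$, for $e\in\{0,1\}^2$, are orthonormal. Define
\[
\Gamma(\omega,\omega')=\sum_\ell\overline{\gamma_\ell(\omega)}\,\gamma_\ell(\omega'),\qquad
\Gamma_m(\omega,\omega')=\prod_{i=0}^{m-1}\Gamma(2^i\omega,2^i\omega').
\]
For a finitely supported matrix $O$ indexed by $\Z^2$, let $\hat O(\omega,\omega')=\sum_{n,n'}O(n,n')e^{-i\omega\cdot n+i\omega'\cdot n'}$ and $\mathcal E(O)=\sum_\ell A_\ell^TOA_\ell$. The Fourier transform of $A_\ell^Ty$ is $\overline{\hat g_\ell(\omega)}\,\hat y(2\omega)$, so
\begin{equation}
\label{symbol}
\widehat{\mathcal E^m(O)}(\omega,\omega')=4^m\,\Gamma_m(\omega,\omega')\,\hat O(2^m\omega,2^m\omega').
\end{equation}
Since $\Pi_m=\mathcal E^m(gg^T)$ and $\|g\|_1\le s$, we have $|\hat\Pi_m|\le s^2\,4^m|\Gamma_m|$. The next lemma shows that this kernel concentrates on the diagonal.

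\begin{lemma}
\label{lem:chain}
There is $\varrho<1$ such that $\iint 4^m|\Gamma_m(\omega,\omega')|^2\,d(\omega,\omega')\le K\varrho^m$.
\end{lemma}

\begin{proof}
We define a Markov chain on pairs of frequencies, which may be killed. From $(\omega,\omega')$, draw $\tilde\omega$ uniformly among the four solutions of $2\tilde\omega=\omega$. Then select each solution of $2\tilde\omega'=\omega'$ with probability $|\Gamma(\tilde\omega,\tilde\omega')|^2$. These four probabilities sum to at most $1$ by Bessel's inequality, and the chain is killed with the remaining probability. One step maps a density $f$ to $4|\Gamma(\omega,\omega')|^2f(2\omega,2\omega')$. Starting from the uniform law, the density at time $m$ is thus $4^m|\Gamma_m|^2$.

Let $V=\min(d(\omega,\omega'),d_0)$, with $V=0$ once the chain is killed, where $d_0>0$ is chosen below. It suffices to prove that $\E V$ decays exponentially in time.

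Since the $\gamma(\omega)$ are unit vectors,
\[
1-|\Gamma(\omega,\omega')|^2\le\|\gamma(\omega)-\gamma(\omega')\|^2\le K\,d(\omega,\omega')^2 .
\]
From a pair at distance $d$, each $\tilde\omega$ has a candidate $\tilde\omega'$ at distance $d/2$, which is selected with probability at least $1-Kd^2$. For $d_0$ small enough and $d\le d_0$, the next value of $V$ therefore has expectation at most $3V/4$. If $d>d_0$ then $V$ is maximal. Hence $V$ is a supermartingale.

We now use (\ref{lowpass}). Since $|\Gamma(0,\omega')|=|\hat g_0(\omega')|/2$, there are $c_1,\epsilon_1>0$ such that $|\Gamma(\omega,\omega')|\ge c_1$ whenever $|\omega|\le\epsilon_1$ and $\omega'\in[-\pi/2,\pi/2]^2$. Represent frequencies in $[-\pi,\pi)^2$, and start from any pair. With probability at least $4^{-r_1}$, either the chain is killed or $\omega$ is halved at each of the first $r_1$ steps. For a fixed large $r_1$, this gives $|\omega|\le\epsilon_1$. Both frequencies are then halved at each of the next $r_2$ steps with probability at least $(c_1^2/4)^{r_2}$. For a fixed large $r_2$, their distance is then at most $d_0/2$.

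After $r_1+r_2$ steps we thus have $V\le d_0/2$ with a probability at least $c_2>0$, uniformly in the starting pair. If the initial distance exceeds $d_0$, these steps multiply $V$ by at most $1-c_2/2$ in expectation. Otherwise they multiply it by at most $3/4$. This proves the exponential decay.
\end{proof}

\paragraph{Comparison with block splitting}
The four operators $x\mapsto(x(2n+e))_n$ also form a tight frame. Let $\mathcal E_0$ and $\Gamma^0_q$ be the corresponding map and kernel. For $u,u'\in Q_q$,
\begin{equation}
\label{lazy}
\mathcal E_0^q(O)(2^qt+u,2^qt'+u')=O(t,t')\,\mathbf 1_{u=u'} .
\end{equation}
Equation (\ref{symbol}), Parseval's formula and a change of variables give, in Frobenius norm,
\[
\|\mathcal E^q(O)-\mathcal E_0^q(O)\|_F^2=\iint\beta\,|\hat O|^2,\qquad
\beta(\omega,\omega')=\sum_{2^q\tilde\omega=\omega,\ 2^q\tilde\omega'=\omega'}|(\Gamma_q-\Gamma_q^0)(\tilde\omega,\tilde\omega')|^2 .
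\]
The function $\Gamma_q-\Gamma^0_q$ vanishes when $2^q\tilde\omega=2^q\tilde\omega'$. Indeed, both kernels equal $1$ if $\tilde\omega=\tilde\omega'$. Otherwise $2^i(\tilde\omega-\tilde\omega')=\pi e$ for some $i<q$ and $e\ne0$, and both equal $0$ by orthogonality.

This function is also bounded by $2$ and is $K2^q$-Lipschitz. Each of the $16^q$ pairs in the sum is within $2^{-q}d(\omega,\omega')$ of one of its zeros, so $\beta\le K16^q\,d(\omega,\omega')$. Taking $O=\Pi_m$ and applying Lemma~\ref{lem:chain} gives
\begin{equation}
\label{frob}
\|\Pi_{m+q}-\mathcal E_0^q(\Pi_m)\|_F^2\le K\,16^q\varrho^m\,4^m .
\end{equation}

\paragraph{Choice of a position}
The map $\mathcal E$ preserves positivity and the identity, so $0\preceq\Pi_m\preceq\Id$. Integrating (\ref{symbol}) on the diagonal gives $\Tr\Pi_m=4^m$. The diagonal of $\Pi_m$ is supported in a square of side at most $2s\,2^m$. Its entries below $(8s^2)^{-1}$ thus contribute at most $4^m/2$ to the trace, and at least $4^m/2$ positions $t$ satisfy $\Pi_m(t,t)\ge(8s^2)^{-1}$.

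For one such position $t_0$, the columns of the matrix in (\ref{frob}) indexed by $2^qt_0+Q_q$ have a total squared norm at most $2K16^q\varrho^m$. This is below $\epsilon^2$ as soon as $m$ exceeds a constant multiple of $q+\log(1/\epsilon)$. Let $a=\Pi_m\delta_{t_0}$. By (\ref{lazy}), we obtain (\ref{copies}) at depth $m+q$. \qed

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

We prove four lemmas, deduce (\ref{lower}), and then prove (\ref{effective}). We write $\kappa_r$ for the cumulant of order $r$. For $r\ge2$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{holder}
\sum_n|h_1(n)\cdots h_r(n)|\le\|h_1\|\,\|h_2\|\prod_{i\ge3}\|h_i\|_\infty\le\prod_i\|h_i\| .
\end{equation}
The first lemma is a standard consequence of mixing.

\begin{lemma}
\label{lem:cum}
For a texture $Z$, any $r\ge2$ and any channels $i_1,\dots,i_r$, the joint cumulants $\cum(Z_{i_1}(0),Z_{i_2}(n_2),\dots,Z_{i_r}(n_r))$ are absolutely summable over $n_2,\dots,n_r$. For every $r$, we thus have $\E|\ip h{Z-\E Z}|^{2r}=O(\|h\|^{2r})$ uniformly over finitely supported $h$.
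\end{lemma}

\begin{proof}
If the $r$ positions have diameter $D>0$, they split into two sets at distance at least $D/r$. The cumulant is a polynomial in the mixed moments, which vanishes if every moment is replaced by its factorization over these two sets. Davydov's inequality $|\Cov(X,Y)|\le8\alpha^{1/2}\|X\|_4\|Y\|_4$, for variables with mixing coefficient $\alpha$ \citep{doukhan}, bounds each factorization error by $O(\alpha_r(D/r)^{1/2})$. This is summable. By (\ref{holder}), $\kappa_r(\ip hZ)=O(\|h\|^r)$ for $r\ge2$, which gives the moment bounds.
\end{proof}

\subsection{Construction of the Projectors}

A layer \emph{carries} a field, viewed as a function of the input $x$, if this field is a linear combination of the channels plus a constant. A template $\zeta=(\zeta_i)_i$ for a field $Z=(Z_i)_i$ has the same channels as $Z$, and $\Pi_m$ acts on each of them. Let $|\zeta|_0$ be the number of positions in its support, and
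\[
\rank\zeta=\max_{m\ge0}\ \dim\mathrm{span}\{A_\bl\zeta_i:\ |\bl|=m,\ i\}.
\]
For $t\in\Z^2$, define the field
\[
Y^\zeta_{m,t}=\sum_{|\bl|=m}\sum_i(A_\bl\zeta_i)(t)\,A_\bl Z_i .
\]
The tight frame identity implies that
\begin{equation}
\label{parseval}
\ip\zeta Z=\sum_tY^\zeta_{m,t}(t).
\end{equation}

\begin{lemma}
\label{lem:route}
Suppose that layer $j$ carries the channels of $Z$. Let $\zeta,\eta$ be templates and $m\ge1$. One can choose $P_{j+1},\dots,P_{j+m+1}$ with at most $\rank\zeta+\rank\eta+1$ rows, so that layer $j+m+1$ carries all the $Y^\eta_{m+1,t}$ and a field $f$ with $f(0)=|\ip{\Pi_m\zeta}Z|$.
\end{lemma}

\begin{proof}
If a layer $z$ carries $y$, then $B\rho_rF_wz$ carries all the $A_\ell y$. This holds because $\rho_r(u)-\rho_r(-u)=u$, because $A_\ell$ maps constants to constants, and because the normalization $B$ is affine and invertible. Any $r$ fields carried by $B\rho_rF_wz$ remain carried after a projector with at most $r$ rows, obtained by orthonormalizing their coefficient vectors. The first field then becomes the first channel, up to a positive factor and an additive constant.

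For each $i$, the fields $(Y^\zeta_{i,t})_t$ span a space of dimension at most $\rank\zeta$, since row and column ranks are equal. They satisfy
\[
Y^\zeta_{i+1,t}=\sum_\ell\sum_ug_\ell(2t-u)\,A_\ell Y^\zeta_{i,u}.
\]
By induction, layer $j+i$ can carry them, along with the $Y^\eta_{i,t}$. At layer $j+m$ we take $y=\sum_tg(t)Y^\zeta_{m,t}$ as the first channel. The band-pass filter $g_1$ cancels the additive constant, so the next layer can carry
\[
f=\big(\rho_r(A_1y)+\rho_r(-A_1y)\big)/\|g_1\|.
\]
By (\ref{Pi}), $f(0)=|\ip gy|=|\ip{\Pi_m\zeta}Z|$.
\end{proof}

\begin{lemma}
\label{lem:rank}
Every template satisfies $\rank\xi\le s^2|\xi|_0$. If $\xi$ is supported in a square of side $2^p$ and
\[
\xi_p=2^{-p}\sum_{u\in Q_p}\tau_{2^pu}\,\xi ,
\]
then $\rank\xi_p\le\max(s^2|\xi|_0,\,4(s+1)^2)$.
\end{lemma}

\begin{proof}
The operators $A_\ell$ map images supported in a square of side $D$ to images supported in a common square of side at most $(D+s)/2$. At each depth, the packets of a Dirac are thus supported in one square of side $s$. This proves the first bound.

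For $m\le p$, we have $A_\bl\tau_{2^pu}=\tau_{2^{p-m}u}A_\bl$. The packets of $\xi_p$ are then the images of those of $\xi$ under one linear map, so their span has dimension at most $s^2|\xi|_0$.

At depth $p$, the packets of $\xi$ lie in a square of side $s+1$, and those of $\xi_p$ are their convolutions with $2^{-p}\mathbf 1_{Q_p}$. Let $\Delta=(\Id-\tau_{(1,0)})(\Id-\tau_{(0,1)})$. The images $\Delta A_\bl\xi_p$ are then supported in four common squares of side $s+1$. This remains true at larger depths, because
\[
\Delta A_\ell=A_\ell(\Id+\tau_{(1,0)})(\Id+\tau_{(0,1)})\Delta .
\]
Since $\Delta$ is injective on finitely supported images, the span has dimension at most $4(s+1)^2$.
\end{proof}

\subsection{Detection of Cumulants}

\begin{lemma}
\label{lem:detect}
Let $Z^1,Z^2$ be textures, $\xi$ a template, and $U^c=\ip\xi{Z^c-\E Z^c}$. Suppose that the cumulants of $U^1$ and $U^2$ first differ at order $k\ge2$. There exist $m\ge1$, a template $\zeta$ with $\rank\zeta\le2s^2|\xi|_0+4(s+1)^2$, and a translate $\eta$ of $\xi$, such that $T^c=\ip{\Pi_m\zeta}{Z^c}$ satisfies the following.
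\begin{itemize}
\item If $k$ is even, then $\E|T^1|\neq\E|T^2|$.
\item If $k$ is odd, then $\Cov(\ip\eta{Z^1},|T^1|)\ne\Cov(\ip\eta{Z^2},|T^2|)$.
\end{itemize}
\end{lemma}

\begin{proof}
We omit the index $c$ in statements that hold for both classes. After a translation, $\xi$ is supported in $Q_p$ for all large $p$, and $\xi_p$ is then supported in $Q_{2p}$ with $\|\xi_p\|=\|\xi\|$.

\emph{Choice of the templates.}
Apply Theorem~\ref{th:packets} with $q=2p$, $\epsilon=2^{-p}$ and the smallest allowed $m$. Let $\bar a=a/\|a\|$, so that $\bar a(t_0)\ge c_0=(8s^2)^{-1}$. For $\theta\in\R$, set
\[
\zeta=\|a\|^{-1}\,\tau_{2^qt_0}(\theta\xi+\xi_p),\qquad \eta=\tau_{2^qt_0}\xi .
\]
The rank is subadditive, so Lemma~\ref{lem:rank} gives the announced bound on $\rank\zeta$.

For $i\in\Z^2$, let $U_i=\ip{\tau_{2^pi}\xi}{Z-\E Z}$, and define
\[
V_p=U_{2^pt_0},\qquad S_p=\sum_t\bar a(t)\,U_{2^pt},\qquad G_p=2^{-p}\sum_t\sum_{u\in Q_p}\bar a(t)\,U_{2^pt+u}.
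\]
Observe that $V_p=\ip\eta{Z-\E Z}$. Since $g$ has a zero sum, so does each channel of $\Pi_m\zeta$, and hence $T=\ip{\Pi_m\zeta}{Z-\E Z}$. For a fixed $\theta$, (\ref{copies}) and Lemma~\ref{lem:cum} give
\begin{equation}
\label{approxT}
\|T-\theta S_p-G_p\|_{L^2}=O(2^{-p}).
\end{equation}

\emph{Limit when $p\to\infty$.}
We pass to a subsequence along which $\bar a(t_0)\to a_*\ge c_0$ and $\sum_t\bar a(t)^r\to\pi_r$ for all $r\ge2$. These limits do not depend on the class or on $\theta$, and $\pi_r\ge c_0^r$ when $r$ is even.

Each of $V_p,S_p,G_p$ can be written $\sum_ih(i)U_i$ with $\|h\|=1$. For $r\ge2$ such sums, the joint cumulant is
\begin{equation}
\label{jointcum}
\kappa_r(U)\sum_ih_1(i)\cdots h_r(i)+o(1).
\end{equation}
Indeed, by (\ref{holder}), the terms whose indices are not all equal are bounded by the sum of the absolute cumulants of the texture $n\mapsto\ip{\tau_n\xi}Z$ over lags of diameter at least $2^p$. This tends to $0$ by Lemma~\ref{lem:cum}.

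The main term of (\ref{jointcum}) is the cumulant obtained with independent $U_i$, and in that case the three sums are sub-Gaussian uniformly in $p$. The weights of $G_p$ are bounded by $2^{-p}$, and so are their inner products with the weights of $V_p$ and $S_p$. By (\ref{holder}), all cumulants involving $G_p$ thus tend to $0$, except its variance.

By the method of moments, $(V_p,S_p,G_p)$ converges in law, with all its moments, to a centered sub-Gaussian vector $(V,S,G)$. The variable $G$ is Gaussian of variance $v^2=\kappa_2(U)$ and is independent of $(V,S)$. The cumulants of order $r\ge2$ of $(V,S)$ are
\begin{equation}
\label{VS}
\kappa_r(S)=\pi_r\,\kappa_r(U),\qquad
\cum(\underbrace{V,\dots,V}_{i},\underbrace{S,\dots,S}_{r-i})=a_*^{\,r-i}\,\kappa_r(U)\quad\text{for }i\ge1 .
\end{equation}
Let $\psi(y)=\E|y+G|$. From (\ref{approxT}) and uniform integrability,
\begin{equation}
\label{limits}
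\E|T|\to\E\,\psi(\theta S),\qquad \Cov(\ip\eta Z,|T|)\to\E\big(V\psi(\theta S)\big).
\end{equation}
It remains to find a $\theta$ for which the relevant limit depends on the class. The lemma then follows by taking $p$ large.

\emph{Choice of $\theta$.}
If $k=2$, we take $\theta=0$. The first limit is then $\sqrt{2/\pi}\,v$, which depends on the class.

If $k\ge3$, both classes have the same $v$ and thus the same $\psi$. Moreover $v>0$, since otherwise $U^1=U^2=0$. The function $\psi''$ is twice the density of $G$. All derivatives of $\psi$ are therefore bounded, and $\psi^{(r)}(0)\neq0$ for every even $r\ge2$. By (\ref{VS}), the cumulants of $(V,S)$ of order below $k$ do not depend on the class. Let $\delta_k=\kappa_k(U^1)-\kappa_k(U^2)\neq0$.

For even $k$, the derivative of order $k$ of the first limit at $\theta=0$ is $\psi^{(k)}(0)\,\E S^k$. Its values for the two classes differ by
\begin{equation}
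\label{even}
\psi^{(k)}(0)\,\pi_k\,\delta_k\neq0 .
\end{equation}
For odd $k$, the derivative of order $k-1$ of the second limit at $\theta=0$ is $\psi^{(k-1)}(0)\,\E(VS^{k-1})$. Its values differ by
\begin{equation}
\label{odd}
\psi^{(k-1)}(0)\,a_*^{\,k-1}\,\delta_k\ne0 .
\end{equation}
In both cases the two functions of $\theta$ are distinct.
\end{proof}

\subsection{Proof of the Lower Bound (\ref{lower})}

We first build a layer $j_0$ which carries a field $f$ whose mean depends on the class. If $k=1$, we take $f=x$.

Suppose that $k\ge2$, and let $n_1,\dots,n_k$ be pixels whose joint cumulant differs between the classes. By polarization, there is a template $\xi=\sum_i\pm\delta_{n_i}$ for which $\kappa_k(\ip\xi x)$ differs by at least the same amount. Lower cumulants agree and $|\xi|_0\le k$. We apply Lemmas~\ref{lem:detect} and~\ref{lem:route} to $Z=x$. With $O(k)$ channels, layer $m+1$ carries the $Y^\eta_{m+1,t}$ and a field $f$ such that $f(0)=|T|$. If $k$ is even, this is the required field.

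If $k$ is odd, then $\Cov(\ip\eta x,f(0))$ depends on the class. So does the variance of $\ip\eta x\pm f(0)$, for at least one of the two signs. Let $Z$ now consist of $f$ and of the non-zero $Y^\eta_{m+1,t}$. By the proof of Lemma~\ref{lem:rank}, there are at most $s^2k$ such $t$. This field is a texture in each class, and (\ref{parseval}) shows that
\[
\ip\eta x\pm f(0)=\ip{\xi'}Z\quad\text{with}\quad|\xi'|_0\le s^2k+1 .
\]
We apply both lemmas again to $Z$ and $\xi'$, now at order $2$. They give the required field, still with $O(k)$ channels. All these channel counts involve only $s$ and $k$.

We let $P_{j_0}$ keep only $f$, and for $j>j_0$ we let $P_j$ keep only the low-pass channel. Then $z_j(0)$ is an increasing affine function of
\begin{equation}
\label{pool}
\bar f_j=2^{-(j-j_0)}A_0^{\,j-j_0}f(0).
\end{equation}
Since $\hat g_0(0)=2$, it has the same class means as $f$. Since $\|A_0\|\le1$, it equals $\ip hf$ with $\|h\|\le2^{-(j-j_0)}$. By Lemma~\ref{lem:cum}, its variance in each class is $O(4^{-(j-j_0)})$. Inserting this in (\ref{fisher}) proves (\ref{lower}).

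\subsection{Proof of the Effective Bounds (\ref{effective})}

We call a quantity \emph{moderate} if it is at most $(R/\delta)^{K_k}$ for some $K_k$ depending only on $k$ and the filters. We first quantify Lemma~\ref{lem:detect}. Suppose that the following are moderate: the range and the number of channels of $Z$, the moments of $Z(0)$ up to order $2k+2$, the norm of $\xi$, the diameter of its support, and $1/|\delta_k|$. We claim that $2^m$, $\|\zeta\|$, and the inverse of the gap in the conclusion can be made moderate.

The constant in (\ref{approxT}) is moderate, because the sum of the absolute covariances of $Z$ is. Once $2^p$ exceeds the range plus the diameter of the support of $\xi$, the $U_i$ are independent. The pair $(V_p,S_p)$ then satisfies (\ref{VS}) exactly, with $a_*=\bar a(t_0)$ and $\pi_r=\sum_t\bar a(t)^r$. Removing the terms $u=0$ from $G_p$ changes it by $2^{-p}v$ in $L^2$ and makes it independent of $(V_p,S_p)$.

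We use the $L^1$ Berry--Esseen bound \citep{chen}. A sum of independent centered variables $X_i$ of total variance $w^2$ is within Wasserstein-$1$ distance $Cw^{-2}\sum_i\E|X_i|^3$ of $\mathcal N(0,w^2)$, where $C$ is universal. This distance is also at most $2w$, and hence at most $(4C\sum_i\E|X_i|^3)^{1/3}$. Here $\sum_i\E|X_i|^3\le2^{-p}\,\E|U|^3$. For $|\theta|\le1$, the two quantities in (\ref{limits}) therefore equal $\E\psi(\theta S_p)$ and $\E(V_p\psi(\theta S_p))$, up to a moderate multiple of $2^{-p/3}$.

At order $2$, the class values of $v$ differ by $|\delta_2|$ divided by their sum, which is moderate. At order $k\ge3$, the Cauchy--Schwarz inequality gives
\[
|\delta_k|=|\E(U^1)^k-\E(U^2)^k|\le2v\max_c\big(\E|U^c|^{2k-2}\big)^{1/2},
\]
so $1/v$ is moderate. Each $\psi^{(r)}$ scales like $v^{1-r}$. The inverse of (\ref{even}) or (\ref{odd}) is thus moderate, and so is the next derivative in $\theta$, uniformly in $\theta$ and $p$. Taylor's formula gives a $\theta\in(0,1]$, independent of $p$, at which the gap has a moderate inverse. A moderate $2^p$ makes the previous errors smaller than half of this gap. Since $m=O(p)$, the claim follows.

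The first application of the lemma satisfies these hypotheses, because a non-zero joint cumulant involves pixels within distance $kR$ of each other. The fields that it produces are Lipschitz functions of a window of moderate size, with moderate constants, and they vanish at $x=0$. They thus have a moderate range and moderate moments, so the second application also satisfies the hypotheses. For the same reason, the variance of (\ref{pool}) is at most a moderate multiple of $4^{-(j-j_0)}$. Both $2^{j_0}$ and the inverse gap between the means of $f$ are moderate, which proves (\ref{effective}). \qed

\section{Proofs of Theorems \ref{th:ceiling} and \ref{th:conc}}
\label{app:rates}

In all the networks, $z_j(0)$ depends on $n\le s^24^j$ pixels. For the upper bounds, we restrict $x$, $\mu$ and $b$ to these pixels. For a function $\phi$, we write $m_c$ and $v_c^2$ for the mean and variance of $\phi(x_c)$.

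\paragraph{Proof of Theorem \ref{th:ceiling}}
Suppose that $z_{j-1}$ is the sum of a positively homogeneous Lipschitz function of $x$ and of a fixed constant image. The same is then true of $z_j$, because band-pass filters cancel constants and the low-pass channel is not rectified. In (\ref{fisher}) we may thus suppose that $\phi$ is positively homogeneous and Lipschitz.

Euler's identity $\phi(x)=\ip x{\nabla\phi(x)}$ holds almost everywhere. A Gaussian integration by parts, conditionally on $\mu$, gives
\[
\E\phi(x)=\E\big(\phi(x)\,W\big),\qquad W=\ip\mu b/\sigma+\|b\|^2-n .
\]
We have $\E W=0$ and $\E W^2\le n(2+M/\sigma^2)$, so $m_c^2\le n(2+M/\sigma^2)\,v_c^2$ by the Cauchy--Schwarz inequality. Since $(m_1-m_2)^2\le2(m_1^2+m_2^2)$, we get $\Fi_j\le n(2+M/\sigma^2)$. \qed

\paragraph{Upper bound of Theorem \ref{th:conc}}
Let $p_1,p_2$ be the densities of the two classes and $H=\int\sqrt{p_1p_2}$. For any $\phi$,
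\[
|m_1-m_2|\,H\le\int\big(|\phi-m_1|+|\phi-m_2|\big)\sqrt{p_1p_2}\le v_1+v_2 ,
\]
so $\Fi_j\le H^{-2}$. The affinity $H$ is jointly concave in $(p_1,p_2)$. With Jensen's inequality, this gives
\[
H\ge\E\exp\Big(-\frac{\|\mu_1-\mu_2\|^2}{8\sigma^2}\Big)\ge\exp\Big(-\frac{nM}{2\sigma^2}\Big),
\]
which proves the bound.

\paragraph{Lower bounds of Theorem \ref{th:conc}}
We take zero thresholds before depth $j$, so that the earlier layers are those of Appendix~\ref{app:main}. Let $\delta_f>0$ be the distance between the class means of $f$, and let $\epsilon_j$ be the larger, over the two classes, of the probabilities that $\bar f_j$ deviates from its mean by more than $\delta_f/8$.

For $j>j_0$, the single channel $z=z_j(0)$ is the standardization of $\bar f_j$, whose variance under the mixture tends to $\delta_f^2/4$. For large $j$, except with probability $\epsilon_j$, we thus have $z\ge1/2$ in one class and $z\le-1/2$ in the other.

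Let $F$ have rows $(4/5,3/5)$ and $(-3/5,4/5)$, and let $\lambda=3/10$. The second coordinate of $F^T\rho_tF(z,0)$ is
\[
\phi=\tfrac35\,\rho_t(\tfrac45z)-\tfrac45\,\rho_t(\tfrac35z).
\]
It satisfies $|\phi|\le\lambda/5$, and $\phi=\mathrm{sign}(z)\,\lambda/5$ when $|z|\ge1/2$. Therefore $|m_1-m_2|\ge(2\lambda/5)(1-2\epsilon_j)$ and $v_c^2\le(2\lambda/5)^2\epsilon_j$. For $\epsilon_j<1/2$, this gives
\[
\Fi_j\ge\frac{(1-2\epsilon_j)^2}{4\epsilon_j}.
\]
By Lemma~\ref{lem:cum} and Markov's inequality, $\epsilon_j=O(4^{-rj})$ for every $r$. If the textures have finite range, then so does $f$. We split its grid into a fixed number of sublattices, on each of which its values are independent and sub-Gaussian. Hoeffding's inequality on each sublattice gives $\epsilon_j=O(\exp(-c'4^j))$ for some $c'>0$, which concludes the proof. \qed

\end{document}
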